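# THE SIZE OF LINEAR PROGRAMS AND RECURSIONS FOR TWO-DIMENSIONAL KNAPSACK FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Gilmore and Gomory showed that the best value obtainable from an $n\times n$ sheet by guillotine cuts is given by a linear program, or a recursion, of size $O(n^3)$. When only $k$ stages of cutting are allowed their recursion has size $O(kn^3)$. We prove that in the worst case neither order can be reduced by an exact linear program, or by a recursion made of sums and maxima, whose form is independent of the values of the pieces. For every fixed $\epsilon>0$, size of order $n^3$ is already necessary for a list of at most $n^\epsilon$ rectangles. For $4\le k\le c_0n$, where $c_0$ is a positive constant, size of order $kn^3$ is necessary for a list of $O(n^2)$ rectangles. No unproved hypothesis is used.

---

SUPPOSE that $m$ rectangles $(l_i,w_i)$ are given, with positive integer sides and nonnegative values $\Pi_i$. Any number of copies of each may be cut, without rotation, from a sheet $(L,W)$. The two-dimensional knapsack function $F(L,W)$ is the largest total value attainable by guillotine cuts. The staged function $F_k(L,W)$ is the largest value attainable in $k$ stages of alternating direction.

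In reference 10 Gilmore and Gomory characterized $F$ as the least nonnegative function with $F(l_i,w_i)\ge\Pi_i$ that is superadditive in each argument. This gives a linear program and a recursion, each of size $O(LW(L+W)+m)$. Flow models of the same kind are still in use; see reference 8.

Two features of reference 10 invite improvement. The first is a contrast between one dimension and two. In one dimension only the $m$ given lengths need be tried at each point, which reduces the work from $L^2$ to $mL$. In two dimensions lengths formed during the calculation are tried as well, and no bound such as $mLW$ is obtained. The second is that $F_k$ is computed by $k$ passes over the whole grid, so that a restriction on the cutting multiplies the work by $k$.

We show that both features are unavoidable for exact linear programs and for recursions built from sums and maxima. These may depend in any way on the dimensions of the sheet and of the rectangles, but must serve for all values $\Pi$. For an $n\times n$ sheet with $n$ large the results are as follows.

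(a) For every fixed $\epsilon>0$ there is a list of at most $n^\epsilon$ rectangles for which $F$, and every $F_k$ with $k\ge4$, needs size $\Omega(n^3)$. Hence there is no general bound $O(m^Cn^{3-\eta})$ with $\eta>0$. Four is the least number of stages for which this happens.

(b) For $4\le k\le c_0n$ there is a list of $O(n^2)$ rectangles for which $F_k$ needs size $\Omega(kn^3)$. A staged function can therefore need size $n^4$, although $n^3$ suffices for $F$.

Earlier lower bounds for knapsack polytopes concern one dimension and are stated in terms of $m$. Pokutta and Van Vyve (reference 16) obtained $2^{\Omega(\sqrt m)}$. For the 0-1 problem this was raised to $2^{\Omega(m/\log m)}$ in reference 11 and to $2^{\Omega(m)}$ in reference 6. Those constructions use very large capacities, and no bound inherited from the one-dimensional knapsack function can exceed the order $L^2$. We know of no earlier bound above the order $n^2$ for $F$ or $F_k$. The closest relative of (a) is the construction by Kwan, Sauermann, and Zhao (reference 14) of polytopes of small dimension that need nearly as many inequalities as they have vertices. A relative of (b) is the theorem of Jukna and Schnitger (reference 13) on shortest paths with a limited number of arcs, proved for a narrower class of recursions.

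Our bounds do not concern all algorithms. The one-dimensional problem reduces to $(\min,+)$ convolution (reference 4), for which a truly subquadratic algorithm on integer data has recently been found (reference 1).

Section 1 fixes the definitions. Section 2 gives a general criterion for lower bounds, and Section 3 a way of forcing pieces into a prescribed arrangement. Statement (a) is proved in Sections 4 and 5, and statement (b) in Section 6.

## 1. PATTERNS AND LINEAR DESCRIPTIONS

Length is measured horizontally and width vertically. A *pattern* is a rooted tree whose leaves are *pieces*, that is, copies of the given rectangles. Its other nodes are *rows* and *stacks*. The length of a row is the sum of the lengths of its children, and its width is the largest of their widths. For a stack the roles of length and width are exchanged.

The order of the children is ignored. We always *reduce* a tree by suppressing nodes with one child and merging any node with a parent of the same kind, so that rows and stacks alternate. Two leaves *meet in a row*, or *in a stack*, according to the kind of their lowest common ancestor.

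The patterns whose root fits in $(L,W)$ are the ways of cutting the sheet by guillotine cuts. Such a pattern is *exact* if its pieces have total area $LW$. In an exact pattern every node is filled without waste, so the children of a row have equal widths and the children of a stack have equal lengths.

A *horizontal line* is a set of nodes obtained by starting at the root and passing to all children of each row reached, and to one child of each stack reached. *Vertical lines* are defined with the roles exchanged. A horizontal and a vertical line share exactly one leaf. Two distinct leaves lie on a common horizontal line if and only if they meet in a row. The length of a pattern is the largest total length of the pieces on a horizontal line, and in an exact pattern all horizontal lines give the same total.

A 0-stage pattern is a single piece. A $k$-stage pattern is a row (for $k$ odd) or a stack (for $k$ even) of one or more $(k-1)$-stage patterns. This is the convention of equation (35) of reference 10. A $k$-stage pattern has at most $\lfloor k/2\rfloor$ stacks on any path from the root. Conversely, a pattern with this property whose root is a stack is a $k$-stage pattern.

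Fix the sheet and the list. Let $\mathcal Z$ be the finite set of vectors $Z$ that count the pieces of each kind in the permitted patterns, together with $Z=0$. Then $F(L,W)$, or $F_k(L,W)$, equals $\max\{\Pi\cdot Z;\ Z\in\mathcal Z\}$. A *face* of $\mathcal Z$ is the set of maximizers of a linear function. A face of a face is again a face.

A *linear description of size $D$* is a system of $D$ linear inequalities and any number of linear equations, in the variables $\Pi$, a variable $\tau$, and any number of further variables, such that for every $\Pi\ge0$ and every $\tau$,

$$\text{the system is solvable if and only if}\quad \tau\ge\max\{\Pi\cdot Z;\ Z\in\mathcal Z\}. \tag{1}$$

The linear program of reference 10 gives such a description. So does, by duality, any linear program that finds the maximum with $\Pi$ entering linearly in its objective and nowhere else. If it has $D$ inequalities, counting sign restrictions, the description has size $D+1$.

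Finally, consider a fixed sequence of additions and two-term maxima that computes the function from $\Pi$ and constants. Write each addition as an equation, replace each step $z=\max\{z',z''\}$ by $z\ge z'$ and $z\ge z''$, and require the output to be at most $\tau$. With $D$ maxima this gives a description of size $2D+1$. These translations are well known; see references 12 and 15. It is therefore enough to bound the size of linear descriptions.

We begin with the covering principle of Yannakakis (reference 17), in the form that we need.

THEOREM 1. *Given a linear description of size $D$, there are subsets $X_0,\dots,X_D$ of $\mathcal Z$ with the following property. Whenever all $\Pi_i>0$ and $\tau\ge\Pi\cdot Z$ for all $Z\in\mathcal Z$, the set $\{Z;\ \Pi\cdot Z<\tau\}$ is the union of some of the $X_h$.*

Write the inequalities as $e_h\ge0$, $h=1,\dots,D$. For each $Z$ the inequality $\tau-\Pi\cdot Z\ge0$ holds on all solutions with $\Pi\ge0$. By Farkas' lemma there are nonnegative multipliers, depending on $Z$, such that on these solutions

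$$\tau-\Pi\cdot Z=\Big(\lambda_0+\sum_i\lambda_i'\Pi_i\Big)+\sum_{h=1}^D\lambda_he_h .$$

For $h\ge1$ put $Z$ in $X_h$ if $\lambda_h>0$. Put it in $X_0$ if $\lambda_0$ or some $\lambda'_i$ is positive. Given $\Pi$ and $\tau$, choose a solution of the system. The set in question is the union of $X_0$ and those $X_h$ for which $e_h>0$ at this solution.

## 2. A CRITERION FOR LOWER BOUNDS

We shall construct patterns that depend on an integer vector $v=(v_1,\dots,v_d)$, each piece revealing only a small part $M_\sigma v$ of it. Call a finite family of integer matrices $M_\sigma$ with $d$ columns *linked* if each coordinate $v_t$ is a component of some $M_\sigma v$, and

$$\text{for any nonzero } z,z'\in\mathbb R^d \text{ there is a }\sigma\text{ with } M_\sigma z\ne0 \text{ and } M_\sigma z'\neq0. \tag{2}$$

For matrices of one row, (2) is the complement property used for another purpose in reference 2. The next theorem says that for a linked family no description is much smaller than a list of all the vectors $v$.

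THEOREM 2. *For every linked family there is a $c>0$ with the following property. Let the list of rectangles contain disjoint classes, one for each $\sigma$, whose members are labeled by integer vectors. Let $\mathcal Z'$ be a face of $\mathcal Z$ consisting of exact patterns. Suppose that each member of $\mathcal Z'$ uses exactly one piece from each class, and that the labels of these pieces are $M_\sigma v$ for some $v\in\mathbb Z^d$. If $B$ is the set of vectors $v$ that occur, then the size $D$ of any linear description satisfies $D+1\ge c|B|$.*

The proof chooses the values at random. The count of "marks" below is modeled on the unique disjointness inequalities of reference 7, and the composition of a small fixed function with an inner product is a familiar device of communication complexity; compare reference 11.

Suppose some of the matrices have no common nonzero null vector. Then each $v_t$ is a rational combination of the components of the corresponding $M_\sigma v$. Fix one such combination for each $t$ and each such subfamily, and let $\Delta$ be a common denominator, so that $\Delta v_t$ is an integer combination. Let the integer $H\ge\Delta$ bound the sum of the absolute coefficients in each of these integer combinations, and in each row of each $M_\sigma$.

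Choose $d^2$ numbers $\theta_{ti}$ independently and uniformly from $[0,1)$. For an integer $a$ put

$$|a|_t=\max_{1\le i\le d}\|\theta_{ti}a\|,$$

where $\|\cdot\|$ is the distance to the nearest integer. For an integer vector take the maximum over its components. Note that $|a\pm b|_t\le|a|_t+|b|_t$. We use the following terms.

- A vector $v$ is *$t$-marked* if $|\Delta v_t|_t>1/6$.
- A label $p$ is *$t$-large* if $|p|_t>1/(6H)$. It is *mixed* if it is $t$-large for two different $t$.
- A vector $v$ is *$t$-small* if $|v|_t\le1/(6H^2)$. It is *small* if it is $t$-small for all $t$.

If $v$ is $t$-small then it is not $t$-marked, and no $M_\sigma v$ is $t$-large. Define

$$S(v)=1-\#\{t;\ v\text{ is }t\text{-marked}\}+d\cdot\#\{\sigma;\ M_\sigma v\text{ is mixed}\}. \tag{3}$$

We first show that $S(v)\ge0$. This is clear unless $v$ is both $t$-marked and $t'$-marked with $t\ne t'$. In that case the matrices for which $M_\sigma v$ is not $t$-large have a common null vector $z\neq0$, since otherwise $|\Delta v_t|_t\le H/(6H)$. In the same way $t'$ gives a vector $z'\ne0$. For the $\sigma$ supplied by (2) the label $M_\sigma v$ is both $t$-large and $t'$-large. Hence $S(v)\ge1-d+d>0$.

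Next we turn $S$ into values. Each term counted in (3) can be read from the label of one class. There is therefore a vector $\pi$, zero outside the classes, such that $S(v)=1+\pi\cdot Z$ on $\mathcal Z'$.

Let $\kappa\cdot Z$ be a linear function that attains its maximum $\kappa_0$ precisely on $\mathcal Z'$. The total area of the pieces is also maximal on $\mathcal Z'$, so by adding a multiple of it we can make all $\kappa_i$ positive. Put

$$\Pi=\Lambda\kappa-\pi,\qquad \tau=\Lambda\kappa_0+1 .$$

Then $\tau-\Pi\cdot Z=S(v)$ on $\mathcal Z'$. For $\Lambda$ large this difference is positive off $\mathcal Z'$, and all $\Pi_i$ are positive.

Choose one member of $\mathcal Z'$ for each $v\in B$ and apply Theorem 1. We obtain $D+1$ subsets of $B$, independent of $\theta$, such that for every $\theta$ the set $\{v\in B;\ S(v)>0\}$ is the union of some of them. In particular every small $v$, having $S(v)=1$, lies in one of these subsets on which $S$ is positive throughout.

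We now bound what one subset $X$ can contribute. Let $\chi$ be 1 if $S>0$ throughout $X$, and 0 otherwise. Let $X^t$ consist of the members of $X$ that are $t'$-small for all $t'\neq t$, and let $n_t$ be the number of distinct values of $v_t$ on $X^t$. A member of $X^t$ has no mixed label and no mark other than $t$. If $\chi=1$ it therefore cannot be $t$-marked.

Condition on all $\theta_{t'i}$ with $t'\ne t$. This fixes $X^t$. Suppose $n_t>0$, and let $a$ run over the $n_t$ distinct integers $\Delta v_t$. For uniform $\vartheta$ the mean of $|\sum_a \exp(2\pi\sqrt{-1}\,\vartheta a)|^2$ is $n_t$. If $\|\vartheta a\|\le1/6$ for all these $a$, the real part of the sum is at least $n_t/2$. By Markov's inequality this event has probability at most $4/n_t$. For $\chi=1$ it must occur for each of the independent numbers $\theta_{t1},\dots,\theta_{td}$. Hence

$$\mathbb E[\chi\, n_t^d]\le4^d .$$

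A small member of $X$ belongs to every $X^t$. The number of small members is thus at most $n_1\cdots n_d\le(n_1^d+\dots+n_d^d)/d$. Summing over the $D+1$ subsets we find

$$\mathbb E\,\#\{v\in B;\ v\text{ small}\}\le4^d(D+1). \tag{4}$$

It remains to bound the left side from below, which we do by Dirichlet's box argument. Divide the torus $(\mathbb R/\mathbb Z)^d$ into $(6H^2)^d$ equal cubes. For independent uniform $\vartheta',\vartheta''$, the points $\vartheta'v$ and $\vartheta''v$ fall in the same cube with probability at least $(6H^2)^{-d}$, by the Cauchy–Schwarz inequality. Since $\vartheta'-\vartheta''$ is uniform modulo 1, each $\theta_{ti}$ brings all components of $\theta_{ti}v$ within $1/(6H^2)$ of integers with at least this probability. So $v$ is small with probability at least $(6H^2)^{-d^3}$. With (4) this proves the theorem for $c=4^{-d}(6H^2)^{-d^3}$.

## 3. PIECES THAT CAN BE ASSEMBLED IN ONLY ONE WAY

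To apply Theorem 2 we must exclude unintended patterns. We do so with incommensurable sizes, an idea that goes back to Dehn (reference 5).

A *template* $T$ is a reduced tree of rows and stacks whose leaves, called *slots*, have no sizes as yet. A *length assignment* gives each node a real number, so that the number of a row is the sum of those of its children and the number of a stack equals that of each child. *Width assignments* are defined with the roles exchanged. The indicator function of a vertical line is a length assignment, and that of a horizontal line is a width assignment.

The length assignments form a linear space defined over the rationals, and it contains positive members. By avoiding countably many proper subspaces and rescaling, we can choose a positive length assignment $\alpha$ with $\alpha_{\rm root}=1$ such that

$$\begin{gathered}\text{every homogeneous linear equation with rational coefficients}\\ \text{that holds for }\alpha\text{ holds for all length assignments.}\end{gathered} \tag{5}$$

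Choose a width assignment $\beta$ in the same way. We call $(\alpha_\sigma,\beta_\sigma)$ the *ideal size* of the slot $\sigma$. The ideal areas $\alpha_\sigma\beta_\sigma$ of the slots add up to 1.

Let $\mu$ be the least of the numbers $\alpha_\sigma,\beta_\sigma$, and let $N=\lceil4/\mu^2\rceil$. Let $\Gamma$ be the finite set of sums of at most $N$ terms taken, with repetition, from the numbers $1,\alpha_\sigma,\beta_\sigma,\alpha_\sigma\beta_\sigma$. Take any positive $\delta\le\mu/2$ such that distinct members of $\Gamma$ differ by more than $3N\delta$.

Suppose that some of the listed rectangles, the *main* ones, are each assigned a slot $\sigma$ in such a way that

$$|l/L-\alpha_\sigma|\le\delta,\qquad|w/W-\beta_\sigma|\le\delta. \tag{6}$$

The *ideal area* of a pattern is the sum of $\alpha_\sigma\beta_\sigma$ over its main pieces. It is a linear function of $Z$.

THEOREM 3. *Every pattern that fits in $(L,W)$ has ideal area at most 1, with equality if it is exact and has only main pieces. Whenever equality holds there is exactly one main piece for each slot, and deleting the other pieces and reducing leaves the tree $T$.*

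A main piece has area at least $\mu^2LW/4$, so there are at most $N$ of them. Delete the other pieces, reduce, and give each main piece its ideal size. By (6) the ideal lengths on a horizontal line have sum at most $1+N\delta$. The sum belongs to $\Gamma$, so it is at most 1. The same holds for widths. The ideal pattern therefore fits in the unit square, and its area is at most 1. If the main pieces fill the sheet, the ideal area is within $3N\delta$ of 1 and hence equals 1.

Now assume equality. The ideal pattern fills the unit square, so the ideal lengths on each of its horizontal lines add up to $\alpha_{\rm root}$. By (5) we may substitute for $\alpha$ the indicator of any vertical line of $T$. Thus a horizontal line of the pattern contains exactly one piece whose slot lies on a given vertical line of $T$.

It follows that two pieces meeting in a row have distinct slots that meet in a row of $T$. By symmetry the same is true for stacks. So no slot is used twice, and since the ideal area is 1, every slot is used.

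Finally, a reduced tree is determined by which pairs of leaves meet in a stack, as is known from reference 3. Indeed, the graph of these pairs is disconnected exactly when the root is a row, and its components are then the leaf sets of the children. When the root is a stack the complementary graph serves instead. Induction completes the proof.

For later use we round $L\alpha$ and $W\beta$, working down from the root. This gives integer assignments $a$ and $b$ with $a_{\rm root}=L$ and $b_{\rm root}=W$, the errors being bounded in terms of $T$ alone. The rectangle $(a_\sigma+\xi,\ b_\sigma+\eta)$ is said to have *offset* $(\xi,\eta)$ in the slot $\sigma$. For large $L$ and $W$ it satisfies (6) whenever $|\xi|\le\delta L/2$ and $|\eta|\le\delta W/2$.

## 4. KNAPSACK FUNCTIONS DEFINED FROM FEW RECTANGLES

THEOREM 4. *For every $\epsilon>0$ there are $c>0$ and $n_0$ with the following property. For all $L,W\ge n_0$ there is a list of at most $\max\{L,W\}^\epsilon$ rectangles for which every linear description of $F(L,W)$, or of $F_k(L,W)$ with $k\ge4$, has size at least $cL^2W$.*

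For $F$ the two directions can be exchanged, so the theorem shows that the order $LW(L+W)$ is necessary for all large sheets.

The patterns will contain a band of variable width, divided into three blocks of variable length. These variable sizes are written with $r$ digits, and each piece reveals at most two digits.

Fix an integer $r\ge3$ with $r>2/\epsilon$. Let $p,q$ be positive integers to be chosen later, and put $P=7p$ and $Q=3q$. The indices $i,i',t$ run from $0$ to $r-1$. The letters $\xi,\xi'$ stand for integers of absolute value at most $2p$, and $\eta,\eta'$ for integers of absolute value at most $q$. Each slot receives one rectangle for each choice of the digits appearing in its offset, and these digits are the label of that rectangle.

The root of the template is a stack. Its children are the *band* and $r$ slots, the $i$th of which has offsets $(0,-\eta Q^i)$. The band is a row made up of three *blocks* and of one *post* for each pair $i<i'$.

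Each block is a stack of rows of two types.

I. For each $i$ there is a row of $r$ slots. The $t$th has offsets $(\xi P^t,\ \eta Q^i)$.

II. For each pair $i<i'$ there is a row of $r-1$ slots. One has offsets $(\xi P^i+\xi'P^{i'},\ 0)$. The others have offsets $(\xi P^t,0)$, one for each $t\ne i,i'$.

The post for $i<i'$ is a stack of $r-1$ slots. One has offsets $(0,\ \eta Q^i+\eta'Q^{i'})$. The others have offsets $(0,\eta Q^t)$, one for each $t\neq i,i'$.

The template, and with it $\delta$, depends only on $r$. Take

$$p=\lfloor(\delta L/2)^{1/r}/7\rfloor,\qquad q=\lfloor(\delta W/2)^{1/r}/3\rfloor .$$

The length offsets are at most $P^r\le\delta L/2$ in absolute value, and the width offsets at most $Q^r\le\delta W/2$. So (6) holds. The number of rectangles is $O(p^2+q^2)$, which is at most $\max\{L,W\}^\epsilon$ when $n_0$ is large.

Consider an exact pattern. By Theorem 3 its tree is the template, with one piece in each slot. Its offsets therefore extend to a length assignment and a width assignment that vanish at the root. We use repeatedly the fact that $\sum e_tP^t=0$, with integers $|e_t|<P$, implies that all $e_t=0$, and likewise for $Q$.

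Each row of block $s$, $s=1,2,3$, has one length digit in each position $t$. These rows have equal length offsets, so they all carry the same digit vector $x^s\in\mathbb Z^r$. The band and the posts have length offset zero, so

$$x^1+x^2+x^3=0. \tag{7}$$

The pieces in a row of type I have equal width offsets and hence share their digit $\eta$. Thus each block, like each post, has one width digit in each position. Blocks and posts all have the width of the band, so they carry the same digit vector $y\in\mathbb Z^r$. The root has width offset zero, so the $r$ remaining slots carry $y$ as well.

Every label is therefore a fixed linear function $M_\sigma v$ of $v=(x^1,x^2,y)\in\mathbb Z^{3r}$. Conversely, any $x^1,x^2\in\{1,\dots,p\}^r$ and $y\in\{1,\dots,q\}^r$ give an exact pattern. Its root is a stack and no path contains more than two stacks, so it is a 4-stage pattern. For each function in the theorem the exact patterns thus form a face with

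$$|B|\ge p^{2r}q^r=\Omega(L^2W).$$

It remains to check that the family is linked. Every coordinate of $v$ appears in a label. Take two nonzero real vectors $(x^1,x^2,y)$, and define $x^3$ for each by (7).

If both have a nonzero $x$ part, then each has at most one of $x^1,x^2,x^3$ equal to zero. For some $s$, therefore, $x^s$ is nonzero in both. A row of type II in block $s$ has a slot that shows a nonzero coordinate of each. If both vectors have a nonzero $y$ part, a post has such a slot. In the remaining case one vector has some $x^s_t\neq0$ and the other has some $y_i\ne0$. Then the $t$th slot of the $i$th row of type I in block $s$ serves.

Hence (2) holds, and Theorem 2 gives Theorem 4.

## 5. STAGED KNAPSACK FUNCTIONS WITH FEWER THAN FOUR STAGES

With fewer stages a short list of rectangles does help.

THEOREM 5. *For any list of $m$ rectangles, $F_2(n,n)$ has a linear description of size $O(mn)$ and $F_3(n,n)$ has one of size $O(mn^2)$. For every fixed $\epsilon>0$ and all large $n$, there is a list of at most $n^\epsilon$ rectangles for which $F_3(n,n)$ needs size $\Omega(n^2)$.*

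The upper bounds come from the familiar recursions of reference 9. Number the rectangles by increasing width, and let $f_i(x)$ be the best value of a row of length at most $x$ made from the first $i$ of them. Omitting terms with a negative argument, we have $f_0=0$ and

$$f_i(x)=\max\{f_{i-1}(x),\ f_i(x-l_i)+\Pi_i\},$$

$$F_2(x,y)=\max\{0,\ F_2(x,y-w_i)+f_i(x);\ 1\le i\le m\}.$$

The first recursion takes $O(mn)$ maxima in all, and the second takes $O(mn)$ for each $x$. Then $F_3(n,n)$ is a one-dimensional knapsack function with lengths $x$ and values $F_2(x,n)$, which takes $O(n^2)$ more.

For the lower bound take as template a row of three blocks, each containing only the rows of type II. Its patterns have three stages. As in Section 4, the labels in an exact pattern are linear functions of $(x^1,x^2)$, and at least $p^{2r}=\Omega(n^2)$ such vectors occur. The first case of the check made there shows that the family is linked. Theorem 2 completes the proof.

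## 6. STAGED KNAPSACK FUNCTIONS WITH MANY STAGES

THEOREM 6. *There are positive constants $c$, $c_0$, and $n_0$ with the following property. For $n\ge n_0$ and $4\le k\le c_0n$ there is a list of $O(n^2)$ rectangles for which every linear description of $F_k(n,n)$ has size at least $ckn^3$.*

Some restriction $k=O(n)$ is necessary. No path can contain more than $n-1$ stacks, so $F_k(n,n)=F(n,n)$ for $k\ge2n$.

For $k<8$ the result follows from Theorem 4. We assume $k\ge8$ and put $g=\lfloor k/2\rfloor-3\ge1$.

The idea is to make the number of remaining stages a further variable shared by the three blocks. A staircase of thin strips along the edges of the sheet uses up $u$ of the permitted stacks. A staircase inside each block uses up the remaining $j=g-u$.

The template has 18 slots:

$$T=\mathrm{row}[R_0,A_0],\qquad A_0=\mathrm{stack}\big[E,\ \mathrm{row}[G,A_1,A_2,A_3]\big],$$

$$A_s=\mathrm{stack}\Big[Y_s,\ \mathrm{row}\big[J_s,\ \mathrm{stack}[K_s,\ \mathrm{row}[R_s,C_s]]\big]\Big]\qquad(s=1,2,3).$$

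We call $C_1,C_2,C_3$ the *cores*. The number $\delta$ of Section 3 is taken sufficiently small, and the constants implied in $O(\delta)$ do not depend on $\delta$, $n$, or $k$. Put $q=\lfloor\delta n/4\rfloor$, and choose $c_0$ so that $g\le q$.

The main rectangles are listed in Table I. There $x,y,z,e$ range over the integers of absolute value at most $2q$, and $u,j$ range over $0,\dots,g$.

**TABLE I**

| Slot | Offset | Label |
|---|---|---|
| $R_0$ | $(-u,-u)$ | $g-u$ |
| $E$ | $(0,e)$ | $e+g$ |
| $G$ | $(0,y)$ | $y$ |
| $Y_s$ | $(x,z)$ | $(x,z)$ |
| $J_s$ | $(x,j)$ | $(x,j)$ |
| $R_s$ | $(-j,j)$ | $j$ |
| $K_s$, $C_s$ | $(0,0)$ | none |

We also list horizontal and vertical *strips* of each *index* $i=0,\dots,g$. The *outer* strips are $(n-i,1)$ and $(1,n-i)$, and their *base* is the root of $T$. The strips *of family $s$* are $(a_{C_s}+i,1)$ and $(1,b_{C_s}+i)$, and their base is $C_s$. The long side of a strip, divided by $n$, is within $\delta$ of the corresponding ideal side of its base. There are $O(n^2)$ rectangles in all.

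**The intended patterns.** Take $x_1,x_2,y\in\{1,\dots,q\}$ and $j\in\{0,\dots,g-1\}$. Put $x_3=-x_1-x_2$ and $u=g-j$.

Remove from the sheet alternately a horizontal and a vertical outer strip, $u$ of each, leaving a square of side $n-u$. Enlarge each core to offset $(j,j)$ by adding alternately a horizontal and a vertical strip of its family. Fill the square according to $T$, using the enlarged cores and the offsets

$$\begin{gathered}R_0:(-u,-u),\qquad E:(0,-u-y),\qquad G:(0,y),\\ Y_s:(x_s,\,y-j),\qquad J_s:(x_s,\,j),\qquad R_s:(-j,j),\qquad K_s:(0,0).\end{gathered} \tag{8}$$

This pattern is exact. Its root is a stack because $u\ge1$, and no path contains more than $u+3+j=\lfloor k/2\rfloor$ stacks. It is therefore a $k$-stage pattern.

We shall pass through three successive faces, each containing all the intended patterns. The first, $\mathcal Z_1$, consists of the exact $k$-stage patterns of ideal area 1. It is a face by Theorem 3.

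**The position of the strips.** Consider a pattern in $\mathcal Z_1$. By Theorem 3 it has one main piece for each slot, and deleting the strips leaves $T$. For a node $\nu$ containing main pieces, let $\Sigma(\nu)$ be the set of their slots. This set consists of all the slots under one or more children of a single node of $T$.

The strips have total area $O(\delta)n^2$, and each has a side of at least $\mu n/2$. So there are $O(\delta)n$ of them.

Let $\omega$ be a maximal subtree consisting of strips only, and let $\nu$ be its parent. For small $\delta$ the two sides of $\omega$ cannot both be as large as $\mu n/2$. But both sides of $\nu$ are that large, since $\nu$ contains a main piece. Hence $\omega$ consists of horizontal strips if $\nu$ is a stack, and of vertical strips if $\nu$ is a row.

Suppose first that $\nu$ is a stack, and compare two horizontal lines of the subtree at $\nu$. One is any line through $\omega$. It has at most $2/\mu\le N$ pieces, all horizontal strips. The other chooses a child containing main pieces whenever it can. Its pieces are vertical strips, of total length $O(\delta)n$, together with main pieces that form a horizontal line $\lambda$ of the part of $T$ on $\Sigma(\nu)$.

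The two lines have equal length. Hence the two sides of

$$\sum_{\sigma\in\lambda}\alpha_\sigma=\sum_{\text{strips on the first line}}\alpha_{\rm base} \tag{9}$$

differ by $O(\delta)$. Both belong to $\Gamma$, so (9) holds exactly. By (5) we may substitute the indicator of any vertical line of $T$. The left side becomes 1 if that line meets $\Sigma(\nu)$, and 0 otherwise.

If one of the strips in (9) is outer, its base lies on every vertical line. It is then the only strip in (9), and every vertical line meets $\Sigma(\nu)$. So $\Sigma(\nu)$ contains $R_0$ and some other slot, and is the set of all slots.

Suppose instead that no strip in (9) is outer. Every slot other than a core lies on a vertical line avoiding the cores, since $C_s$ can be replaced by $R_s$. So $\Sigma(\nu)$ contains only cores, and must be a single $\{C_s\}$. Lines through exactly one core now show that (9) involves just one strip, of family $s$.

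In both cases each horizontal line of $\omega$ has one piece. Being the child of a stack, $\omega$ is a leaf or a row, and so it is a single strip.

Now suppose that $\nu$ is a row, and argue in the same way with widths. Again $\omega$ is a single strip. If it is outer, every horizontal line of $T$ meets $\Sigma(\nu)$. Then $\Sigma(\nu)$ is the set of all slots, or $\{R_0\}$, or the set of slots of $A_0$. If it is not outer, we use the fact that a horizontal line through $R_s$ and $C_s$ can be diverted through $K_s$. This gives $\Sigma(\nu)\subseteq\{R_s,C_s\}$ for one $s$, and lines through exactly one core show that the strip is of family $s$.

Three of these possibilities cannot occur, namely $\{R_0\}$, the slots of $A_0$, and $\{R_s\}$. Each is one of the two children of a row of $T$. The parent of $\nu$ is a stack. If it contained a further main piece it would contain the sibling in that row, and the two siblings would meet in a stack. So the other children of this stack consist of strips. That contradicts what we found for stacks.

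We have shown that every outer strip is a child of a node containing all the main pieces. Every strip of family $s$ is a child of a node $\nu$ with $C_s\in\Sigma(\nu)\subseteq\{R_s,C_s\}$.

The pattern thus has the following form. Outer strips are removed from the sheet one at a time, each spanning what remains. Each core is enlarged by strips of its family one at a time, each spanning what has been built. The remainder of the sheet is filled according to $T$, with the enlarged cores.

Let $u$ be the parameter of the piece in $R_0$, and $j_s$ that of the piece in $R_s$. Since the length of $E$ is fixed, the remainder of the sheet is a square of side $n-u$. Since the length of $K_s$ is fixed, the enlarged core has offset $(j_s,j_s)$.

**Forcing the strips to alternate.** Record the successive offsets of the growing core as a lattice path from $(0,0)$ to $(j_s,j_s)$. A step upward from $(i,i')$ uses the horizontal strip of index $i$. A step to the right uses the vertical strip of index $i'$. The amounts removed from the length and width of the sheet form a path to $(u,u)$ that obeys the same rule.

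Charge $i^2+i$ for a horizontal strip of index $i$, and $i^2$ for a vertical strip of index $i$. Consider the unit cell with lower left corner $(i,i')$. Passing above it instead of below it changes the charge by

$$[\,i^2+i+(i'+1)^2\,]-[\,i'^2+(i+1)^2+(i+1)\,]=2(i'-i)-1 .$$

This is negative for $i'\le i$ and positive otherwise. Among paths to $(j,j)$ the least charge, say $\gamma(j)$, is therefore attained only by the path that goes alternately up and to the right.

Credit the piece in $R_0$ with $\gamma(u)$, and the piece in $R_s$ with $\gamma(j_s)$. Total credit minus total charge is a linear function of $Z$. It is at most zero on $\mathcal Z_1$, and it is zero for the intended patterns. Let $\mathcal Z_2$ be the face of $\mathcal Z_1$ on which it vanishes. In $\mathcal Z_2$ all four paths alternate.

**Counting stages.** A pattern in $\mathcal Z_2$ has $u$ horizontal outer strips and $j_s$ horizontal strips of family $s$. Within each of these two groups the lengths are different, so the parents are different stacks. The parents in the first group contain all the main pieces, and those in the second contain only $C_s$. All of them lie on the path from the root to $C_s$.

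That path contains three further stacks, those in which $C_s$ meets $E$, $Y_s$, and $K_s$. Since the pattern has $k$ stages, $u+j_s+3\le\lfloor k/2\rfloor$, that is,

$$u+j_s\le g\qquad(s=1,2,3). \tag{10}$$

The quantity $3u+j_1+j_2+j_3$ is a linear function of $Z$ on $\mathcal Z_2$, and the intended patterns attain its maximum $3g$. On the resulting face $\mathcal Z_3$ all $j_s$ equal $j=g-u$.

Exactness now determines the other offsets. The pieces in $J_s$ and $Y_s$ have a common length offset $x_s$, and $x_1+x_2+x_3=0$. If $G$ has width offset $y$, then $J_s$, $Y_s$, and $E$ have width offsets $j$, $y-j$, and $-u-y$. So (8) holds throughout $\mathcal Z_3$, and the labels are the following linear functions of $v=(x_1,x_2,y,j)$:

$$j,\qquad y,\qquad j-y,\qquad(x_s,\,j),\qquad(x_s,\,y-j)\qquad(s=1,2,3).$$

This family is linked. Every coordinate of $v$ appears in it. Take two nonzero real vectors. If both have $(x_1,x_2)\ne0$, each makes at most one of $x_1,x_2,x_3$ vanish, so some $x_s$ is nonzero for both. If both have $(y,j)\neq0$, the same reasoning applies to $j$, $y$, $j-y$. Otherwise one vector has some $x_s\ne0$ and the other has $j\ne0$ or $y-j\ne0$. Then the label of $J_s$ or of $Y_s$ serves.

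The intended patterns give $|B|\ge q^3g=\Omega(kn^3)$. Theorem 2, applied to $\mathcal Z_3$, proves Theorem 6.

## 7. CONCLUSIONS

Among exact linear programs and recursions of sums and maxima that serve for all values, the two-dimensional constructions of Gilmore and Gomory have the best possible order in the worst case. For unrestricted guillotine cutting this remains so with only $n^\epsilon$ kinds of rectangle. For staged cutting with $4\le k\le c_0n$, and with $O(n^2)$ kinds of rectangle allowed, the factor $k$ is necessary as well.

The constants obtained here are very small, and the theorems say nothing about savings on practical problems. Nor do they cover steps that are skipped after inspecting the values, as in Algorithm 2.B of reference 10, or descriptions that are only approximate. We do not know whether a number of rectangles polynomial in $\log n$ can force nearly cubic size.
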